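# Finite Bases of Full TGDs Characterize Bounded Width, up to Auxiliary Symbols and Homomorphic Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite basis of a finite relational structure is a finite set of full tuple-generating dependencies (TGDs) that entails exactly the full TGDs true in the structure. Hosemann, Jung, Lutz, and Rudolph observed that such a basis yields a Datalog rewriting of the complement of the structure's constraint satisfaction problem (CSP). We prove a converse. The complement of a finite-domain CSP is Datalog-rewritable if and only if the CSP has a template that is a reduct of a finite structure with a finite basis. For every finite structure $A$, we construct a finite structure $\widehat A$ with auxiliary unary and binary relations, together with a finite basis of it. The reduct of $\widehat A$ is homomorphically equivalent to $A$ exactly when $\mathrm{CSP}(A)$ has bounded width. Both the auxiliary symbols and the change of template are necessary. In particular, there is a four-element structure whose CSP is solved by arc consistency, but none of whose expansions has a finite basis.

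## 1 Introduction

A *finite basis* of a database instance is a finite set of rules that entails precisely the rules true in the instance. Bases are used to extract ontologies and constraints from data (Baader and Distel 2008), and they are canonical solutions to the problem of fitting an ontology to examples (Hosemann et al. 2025). For full TGDs, that is, for Datalog rules, they need not exist. Hosemann et al. show this for the triangle and point out a connection to constraint satisfaction: a finite basis of $A$ yields a Datalog rewriting of the complement of $\mathrm{CSP}(A)$. The CSPs with such a rewriting are said to have *bounded width*. They are the CSPs solvable by local propagation (Feder and Vardi 1998), and they govern the Datalog-rewritability of ontology-mediated queries (Bienvenu et al. 2014).

In this article, we turn this connection into a characterization. Our main result is that $\mathrm{CSP}(A)$ has bounded width if and only if $A$ is homomorphically equivalent to a reduct of a finite instance that has a finite basis.

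Let us explain the difficulty. A Datalog rewriting only has to be complete for its goal. A basis has to be complete for every symbol, including the auxiliary ones, and also when these occur in the input. One can interpret the auxiliary symbols of the canonical rewriting in $A$. But deriving everything that then follows about them may require further symbols, of higher arity. We show that this regress can be endless: there is a core with four values and a CSP solved by arc consistency that has no finitely based expansion at all. The template must therefore be changed. We also show that changing the template without adding symbols does not suffice.

We first associate with every finite instance $A$ an ontology $\mathcal O_A$ and a finite instance $\widehat A$, and prove that $\mathcal O_A$ is a basis of $\widehat A$. The ontology enforces arc consistency, composes binary relations, and has two kinds of rules for cycles. These rules are deliberately weak. As a result, the fact that they derive nothing new can be certified by labeling the values of the input with boundedly many labels. The labels are the values of $\widehat A$.

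We then prove that the weak rules solve every CSP of bounded width. Consequently, $\mathrm{CSP}(A)$ has bounded width if and only if the reduct of $\widehat A$ maps homomorphically to $A$. Thus $\widehat A$ does for bounded width what the power structure of Feder and Vardi does for width one. It is a finite template whose CSP consists of exactly the inputs that a propagation algorithm accepts, and it maps back to $A$ exactly when $A$ belongs to the class.

All proofs are in the appendix.

**Related Work.** Up to the treatment of equality and negative clauses, finite bases are finite axiomatizations of the universal Horn class generated by a finite structure. These have been studied for graphs (Nešetřil and Pultr 1978; Caicedo 1995) and hypergraphs (Ham and Jackson 2018). Barto et al. (2020) relate the completeness of $(k,k+1)$-consistency for $k$-ary consequences to near-unanimity polymorphisms, which cover only part of the bounded width class. The power structure is due to Feder and Vardi (1998); see also Dalmau and Pearson (1999).

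Bounded width was characterized algebraically by Barto and Kozik (2014) and Bulatov (2016). Successively weaker forms of consistency were shown to suffice by Barto (2016), Kozik (2021), and Brady (2022). Brady's work is the closest to ours. We use his stable subalgebras, which build on Zhuk (2021), as a black box, and our labels are inspired by his vague elements. Our consistency condition is implied by his weak consistency. The new point is a condition that suffices for solvability, is enforced by finitely many rules, and is at the same time equivalent to the existence of a homomorphism into a fixed finite instance.

## 2 Preliminaries

**Instance, Homomorphism.** A *schema* $\mathcal S$ is a finite set of relation symbols of positive arity. An *$\mathcal S$-instance* $I$ is a set of facts $R(\bar a)$ with $R\in\mathcal S$. We write $\mathsf{adom}(I)$ for its set of values and $R^I$ for $\{\bar a\mid R(\bar a)\in I\}$. We write $I\to J$ if there is a homomorphism from $I$ to $J$. The instances are *homomorphically equivalent* if also $J\to I$. A finite instance is a *core* if all its endomorphisms are automorphisms.

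The *reduct* $I|_{\mathcal S}$ of an instance over a larger schema consists of its $\mathcal S$-facts. We call $I$ an *expansion* of $I|_{\mathcal S}$ if the two have the same values. A value $a$ is *total* in $I$ if $R(a,\dots,a)\in I$ for every symbol $R$ of the schema.

**Full TGDs, Finite Bases.** A *full TGD*, or *rule*, is a universally quantified implication between non-empty conjunctions of relational atoms in which every head variable occurs in the body. An *ontology* is a finite set of rules. It is a *finite basis* of a finite instance $B$ if, for all rules $\rho$ over the schema of $B$, it entails $\rho$ exactly when $B\models\rho$. This is a finite FullTGD-basis in the sense of Hosemann et al. (2025). By $\mathcal O(X)$ we denote the least model of $\mathcal O$ that contains the instance $X$.

**CSPs, Bounded Width.** For a finite non-empty $\mathcal S$-instance $A$, called the *template*, $\mathrm{CSP}(A)$ is the class of finite $\mathcal S$-instances $X$ with $X\to A$. It has *bounded width* if its complement is definable in Datalog. The following spells out the observation of Hosemann et al.

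**Lemma 1.** *Let $\mathcal O$ be a finite basis of $B$. If $B$ has no total value, then a finite instance $X$ satisfies $X\to B$ if and only if $\mathcal O(X)$ has no total value. In any case, the CSPs of $B$ and of its reducts have bounded width.*

**Binary Relations.** We write $PQ$ for the composition of $P$ and $Q$, read from left to right, and $P^-$ for the converse of $P$. For a set $S$, we write $SP$ for its image under $P$ and $\Delta_S$ for the identity on $S$. If $\pi$ is a family of sets or of relations, then $\pi P=\{SP\mid S\in\pi\}$. Note that $SP\cap T=\emptyset$ if and only if $S\cap TP^-=\emptyset$.

A relation $P\subseteq D\times D'$ is *subdirect* if $DP=D'$ and $D'P^-=D$. In that case $S\subseteq SPP^-$ for all $S\subseteq D$.

**Stable Subalgebras.** A *polymorphism* of an instance is an operation on its values that preserves all its relations. An operation $f$ is *idempotent* if $f(a,\dots,a)=a$ for all $a$. Subalgebras are always non-empty. We use the following known result.

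**Theorem 1** (Larose and Zádori 2007; Brady 2022)**.** *Let $C$ be a core such that $\mathrm{CSP}(C)$ has bounded width. There is an algebra $\mathbf C$ on $\mathsf{adom}(C)$ whose operations are idempotent polymorphisms of $C$ and, for every subalgebra $F$ of a finite power of $\mathbf C$, a family of subalgebras called* stable in $F$*, such that the following hold.*

- **(S1)** *$F$ is stable in $F$, and so is some singleton.*
- **(S2)** *If $B$ is stable in $F'$ and $F'$ is stable in $F$, then $B$ is stable in $F$.*
- **(S3)** *Images and preimages of stable subalgebras under surjective homomorphisms are stable.*
- **(S4)** *If stable subalgebras of $F$ intersect pairwise, then their intersection is non-empty and stable in $F$.*

Larose and Zádori show that the idempotent polymorphisms of $C$ generate a variety that omits the unary and affine types. For such algebras, the families are provided by the *stability concept* in Brady's section "Stable subalgebras, and even weaker consistency notions for bounded width". Property (S4) follows by induction from his intersection and Helly axioms.

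## 3 A Template with a Finite Basis

Fix a finite non-empty $\mathcal S$-instance $A$ and let $\Omega=\mathsf{adom}(A)$. The schema $\mathcal S^+$ extends $\mathcal S$ by a unary symbol $U_S$ for every $S\subseteq\Omega$ and a binary symbol $L_P$ for every $P\subseteq\Omega^2$. We construct an ontology $\mathcal O_A$ and a finite instance $\widehat A$ over $\mathcal S^+$ for which the following holds, without any assumption on $\mathrm{CSP}(A)$.

**Theorem 2.** *$\mathcal O_A$ is a finite basis of $\widehat A$, and $A\to\widehat A$. The ontology $\mathcal O_A$ can be constructed in single exponential time, and $\widehat A$ has at most double exponentially many values.*

The ontology $\mathcal O_A$ consists of the following rules.

1. $R(x_1,\dots,x_k)\to U_\Omega(x_i)$ for all $R\in\mathcal S^+$ and $i\le k$, and $U_S(x)\wedge U_T(x)\to U_V(x)$ whenever $S\cap T\subseteq V$.

2. $L_P(x,y)\to L_{P^-}(y,x)$, and $L_P(x,y)\wedge L_Q(y,z)\to L_{P'}(x,z)$ whenever $PQ\subseteq P'$.

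3. $U_S(x)\to L_{\Delta_S}(x,x)$ and $L_P(x,y)\to U_{\Omega P}(y)$.

4. $R(x_1,\dots,x_k)\wedge U_{S_1}(x_1)\wedge\dots\wedge U_{S_k}(x_k)\to L_P(x_i,x_j)$ for all $R\in\mathcal S$ and $i,j\le k$. Here $P$ is the projection of $R^A\cap(S_1\times\dots\times S_k)$ to the positions $i,j$.

5. $L_P(x,x)\to U_{\Omega\setminus S_0}(x)$ whenever $m\ge2$ and $S_0,\dots,S_{m-1}$ are pairwise disjoint sets with $S_iP\subseteq S_{i+1}$ and $S_{i+1}P^-\subseteq S_i$ for all $i$ modulo $m$.

6. $L_P(x,x)\wedge L_Q(x,x)\to U_{\Omega\setminus S}(x)$ whenever $S,T$ are disjoint sets with $SP\cup SP^-\subseteq T$ and $TQ\cup TQ^-\subseteq S$.

7. $U_\emptyset(x)\wedge U_\Omega(y_1)\wedge\dots\wedge U_\Omega(y_k)\to R(y_1,\dots,y_k)$ for all $R\in\mathcal S^+$.

A model of $\mathcal O_A$ is *consistent* if it contains no $U_\emptyset$-fact.

**Example 1.** Let $\Omega=\{0,1\}$. If $P$ is inequality, then Rule 5 removes both values, which refutes odd cycles. If $P=\Omega^2\setminus\{(1,1)\}$ and $Q=\Omega^2\setminus\{(0,0)\}$, then Rule 6 removes both values, which is the usual refutation for 2SAT. For this second $P$, however, the fact $L_P(x,x)$ alone removes nothing, although $(1,1)\notin P$. Nor is there a rule that intersects binary relations.

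We next define the labels. Let $\emptyset\neq D\subseteq\Omega$.

- A *packing* of $D$ is a non-empty set of pairwise disjoint non-empty subsets of $D$.
- A *split* of $D$ is an ordered pair of disjoint non-empty subsets of $D$.
- A *choice* on $D$ is a function $c$ that selects a member $c(\pi)\in\pi$ of every packing $\pi$. A split $(S,T)$ is *chosen* if $c(\{S,T\})=S$.

Let $P\subseteq D\times D'$ be subdirect. We say that $P$ *carries* a packing $\pi$ of $D$ if $SPP^-=S$ for all $S\in\pi$. Then $\pi P$ is a packing of $D'$ carried by $P^-$, and $P$ and $P^-$ induce mutually inverse bijections between $\pi$ and $\pi P$. We say that $P$ *leads* from a split $(S,T)$ of $D$ to a split $(S',T')$ of $D'$ if
$$SP\subseteq S'\quad\text{and}\quad T'P^-\subseteq T.$$
Given choices $c$ on $D$ and $c'$ on $D'$, the subdirect relation $P$ is a *link* from $(D,c)$ to $(D',c')$ if

- **(L1)** $c'(\pi P)=c(\pi)P$ for every packing $\pi$ carried by $P$, and
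- **(L2)** every split to which $P$ leads from a chosen split is chosen.

A *state* is a pair $(D,c)$ such that $\Delta_D$ is a link from $(D,c)$ to itself.

**Lemma 2.** *Converses and compositions of links are links. If $P$ is a link from $(D,c)$ to $(D',c')$, then so is every $P'$ with $P\subseteq P'\subseteq D\times D'$.*

Let $X$ be a finite consistent model of $\mathcal O_A$. By Rule 1, every value $x$ has a least set $D_x\neq\emptyset$ with $U_{D_x}(x)\in X$. An *arrow* from $x$ to $y$ is a relation $P\subseteq D_x\times D_y$ with $L_P(x,y)\in X$. By Rules 2 and 3, arrows are subdirect, are closed under converse and composition, and include every $\Delta_{D_x}$. Moreover, if $L_P(x,y)\in X$, then $P\cap(D_x\times D_y)$ is an arrow. The next lemma shows that closure under Rules 5 and 6 can be certified by states.

**Lemma 3.** *For every finite consistent model $X$ of $\mathcal O_A$, there are states $(D_x,c_x)$, for $x\in\mathsf{adom}(X)$, such that every arrow from $x$ to $y$ is a link from $(D_x,c_x)$ to $(D_y,c_y)$.*

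The values of $\widehat A$ are all tuples $b=(D_b,c_b,F_b,M_b)$ such that

- $(D_b,c_b)$ is a state,
- $F_b$ is a set of binary relations on $\Omega$ that is closed under supersets and satisfies $F_b\Delta_{D_b}\subseteq F_b$, and
- $M_b$ is a set of pairs $(R,i)$ with $R\in\mathcal S$ and $i$ a position of $R$.

The facts of $\widehat A$ are the following:

- $U_S(b)$, if $D_b\subseteq S$.
- $L_P(b,b')$, if $P\cap(D_b\times D_{b'})$ is a link from $(D_b,c_b)$ to $(D_{b'},c_{b'})$, $F_bP\subseteq F_{b'}$, and $F_{b'}P^-\subseteq F_b$.
- $R(b_1,\dots,b_k)$ with $R\in\mathcal S$, if $(R,i)\notin M_{b_i}$ for some $i$, and $L_{P_{ij}}(b_i,b_j)\in\widehat A$ for all $i,j$. Here $P_{ij}$ is the projection of $R^A\cap(D_{b_1}\times\dots\times D_{b_k})$ to $i,j$.

The states witness all missing $U$-facts of a model at once. The components $F_b$ and $M_b$ serve to witness one missing $L$-fact and one missing $\mathcal S$-fact, respectively.

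## 4 Finite Bases for CSPs of Bounded Width

We now show that passing from $A$ to $\widehat A$ preserves every CSP of bounded width. This gives our main result.

**Theorem 3.** *For every finite non-empty $\mathcal S$-instance $A$, the following are equivalent.*

1. *$\mathrm{CSP}(A)$ has bounded width.*
2. *$\widehat A|_{\mathcal S}\to A$.*
3. *There is a finite instance $B$, over a schema that contains $\mathcal S$, such that $B$ has a finite basis and $B|_{\mathcal S}$ is homomorphically equivalent to $A$.*

Together with Lemma 1 and Theorem 2, we obtain the following.

**Corollary 1.** *If $\mathrm{CSP}(A)$ has bounded width, then $\mathcal O_A$ with the goal $\exists x\,U_\emptyset(x)$ is a Datalog rewriting of its complement. The rules of this rewriting form a finite basis of a finite instance, and its auxiliary symbols are at most binary.*

The proof of Theorem 3 has two parts. The first is combinatorial. Rules 5 and 6 do not make every cycle reflexive, but they do make suitable combinations of cycles reflexive. The following is a variant of the primitivity criterion of Protasov and Voynov (2012).

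**Lemma 4.** *Let $P,Q$ be arrows from $x$ to $x$ in a finite consistent model of $\mathcal O_A$. Then the equivalence relation on $D_x$ generated by $P\cup Q$ equals a product $P_1Q_1\cdots P_nQ_n$ with $n\ge1$, $P_i\in\{P,P^-\}$, and $Q_i\in\{Q,Q^-\}$.*

The second part shows that this is enough to find a solution.

**Lemma 5.** *If $\mathrm{CSP}(A)$ has bounded width, then $X|_{\mathcal S}\to A$ for every finite consistent model $X$ of $\mathcal O_A$.*

As in the proofs of Barto and Kozik and of Brady, we shrink the domains along a terminal component of an implication graph. This works if the sets in the component intersect pairwise. The obstacle is that Lemma 4 gives no control over the directions in which $P$ and $Q$ are traversed. We overcome it by choosing cycles of minimal rank, for which every pattern of directions acts as a permutation.

## 5 Non-Existence of Finite Bases

Point 3 of Theorem 3 allows both new values and new symbols. We show that neither can be dispensed with, starting with the values.

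**Theorem 4.** *There is a core $A$ with four values such that $\mathrm{CSP}(A)$ is solved by arc consistency and no expansion of $A$ has a finite basis.*

Let $\cdot$ be the commutative idempotent operation on $\{0,1,a,b\}$ with
$$0\cdot u=0\ \text{ for all }u,\qquad 1\cdot a=1\cdot b=1,\qquad a\cdot b=0.$$
The instance $A$ has one symbol for every relation of arity at most three that is closed under $\cdot$.

The intuition is as follows. To derive a clause with $n$ premises, a basis needs an intermediate relation which says that these premises force $z\in\{1,a\}$. Since $a\cdot b=0$, this relation cannot exclude $z=0$ without also excluding $z=b$. Excluding $z=b$ amounts to a clause with $n+1$ premises, which the basis must derive as well.

**Theorem 5.** *There is an $\mathcal S$-instance $A$ such that $\mathrm{CSP}(A)$ has bounded width and no finite $\mathcal S$-instance homomorphically equivalent to $A$ has a finite basis.*

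## 6 Conclusion

Up to auxiliary symbols and homomorphic equivalence, having a finite basis of full TGDs is the same as having bounded width, and one explicit construction covers all cases. Several questions remain. We do not know whether double exponentially many values are necessary. The reduct of $\widehat A$ may satisfy fewer rules than $A$, and it is open for which $A$ all rules over the original schema can be retained. In view of Theorem 4, we would also like to know which instances have a finitely based expansion.

## A Proofs for Section 2

**Proof of Lemma 1.** If $B$ has a total value, then every instance maps to $B$. Assume that it has none. A homomorphism from $X$ to $B$ is also one from $\mathcal O(X)$ to $B$, because $B\models\mathcal O$. In that case $\mathcal O(X)$ has no total value.

If $X\not\to B$, consider the rule whose body is $X$ and whose head says that some fixed value of $X$ is total. It is vacuously true in $B$ and thus entailed by $\mathcal O$. Hence $\mathcal O(X)$ has a total value.

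The existence of a total value in $\mathcal O(X)$ is a Datalog query. Finally, an $\mathcal S$-instance maps to $B$ if and only if it maps to $B|_{\mathcal S}$. ∎

## B Proofs for Section 3

**Proof of Lemma 2.** Subdirectness is preserved in all three cases.

*Converse.* Condition (L1) is symmetric because $P$ and $P^-$ induce mutually inverse bijections. For (L2), note that $P$ leads from $(S,T)$ to $(S',T')$ if and only if $P^-$ leads from $(T',S')$ to $(T,S)$. Exactly one of $(S,T)$ and $(T,S)$ is chosen, so (L2) for $P^-$ is the contrapositive of (L2) for $P$.

*Composition.* Let $PQ$ carry $\pi$ and let $S\in\pi$. Then
$$SPP^-\subseteq SPQQ^-P^-=S\quad\text{and}\quad SPQQ^-\subseteq SPQQ^-P^-P=SP.$$
So $P$ carries $\pi$ and $Q$ carries $\pi P$, which gives (L1). If $PQ$ leads from $(S,T)$ to $(S'',T'')$, then $(SP,T''Q^-)$ is a split, because $SPQ\cap T''=\emptyset$. The relation $P$ leads from $(S,T)$ to this split, and $Q$ leads from it to $(S'',T'')$. This gives (L2).

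*Supersets.* If $P'$ carries $\pi$, then so does $P$. For $S\in\pi$ we have $SP'\subseteq SP'P^-P\subseteq SP$, and thus $SP'=SP$. If $P'$ leads from one split to another, then so does $P$. ∎

**Proof of Lemma 3.** We define the choices separately for packings with two members and for all other packings.

*Packings with two members.* Regard each triple $(x,S,T)$, with $(S,T)$ a split of $D_x$, as a propositional literal whose negation is $(x,T,S)$. Take the implication $(x,S,T)\Rightarrow(y,S',T')$ whenever an arrow from $x$ to $y$ leads from $(S,T)$ to $(S',T')$. These implications are closed under transitivity and contraposition, since arrows are closed under composition and converse.

If this 2SAT instance is unsatisfiable, then some literal $(x,S,T)$ and its negation imply each other (Aspvall et al. 1979). So there are arrows $P,Q$ from $x$ to $x$ such that $P$ leads from $(S,T)$ to $(T,S)$ and $Q$ leads back. This is the side condition of Rule 6. Hence $D_x\cap S=\emptyset$, a contradiction.

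Fix a satisfying assignment, and let $c_x$ choose $(S,T)$ if $(x,S,T)$ is true. Then all arrows satisfy (L2). They also satisfy (L1) for packings with two members, since an arrow $P$ that carries $\{S,T\}$ leads from $(S,T)$ to $(SP,TP)$.

*Other packings.* Write $(x,\pi)\sim(y,\pi')$ if an arrow $P$ from $x$ to $y$ carries $\pi$ and $\pi P=\pi'$. This is an equivalence relation.

An arrow $P$ that witnesses $(x,\pi)\sim(x,\pi)$ fixes every member of $\pi$. Otherwise it has an orbit $S_0,\dots,S_{m-1}$ with $m\geq2$, and Rule 5 gives $D_x\cap S_0=\emptyset$. Applying this to $PQ^-$, we see that any two arrows $P,Q$ that witness $(x,\pi)\sim(y,\pi')$ induce the same bijection from $\pi$ to $\pi'$.

In every $\sim$-class, select a member of one packing and transport it to the other packings along these bijections. This ensures (L1).

Each $(D_x,c_x)$ is a state because $\Delta_{D_x}$ is an arrow. ∎

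**Proof of Theorem 2.** The size bounds follow from the definitions, as $\Omega$ has at most $(|\Omega|+1)^{|\Omega|}$ packings. A singleton has one choice $c$ and no splits. Therefore $a\mapsto(\{a\},c,\emptyset,\emptyset)$ is a homomorphism from $A$ to $\widehat A$.

*$\widehat A$ is a model of $\mathcal O_A$.* Rules 1, 3, and 7 hold by definition. Rule 2 holds by Lemma 2 and because the sets $F_b$ are closed under supersets. For the same reasons, $L_P(b,b')\in\widehat A$ implies $L_{P'}(b,b')\in\widehat A$ for all $P'\supseteq P$. This gives Rule 4.

For Rule 5, let $L_P(b,b)\in\widehat A$, $D=D_b$, and $P_0=P\cap D^2$. Suppose that $D$ meets $S_0$. Since $P_0$ is subdirect, the side condition yields
$$(S_i\cap D)P_0=S_{i+1}\cap D\quad\text{and}\quad(S_{i+1}\cap D)P_0^-=S_i\cap D$$
for all $i$, and all these sets are non-empty. They form a packing that $P_0$ carries and permutes without a fixed point. This contradicts (L1).

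For Rule 6, define $Q_0$ in the same way and suppose that $D$ meets $S$. Then $D$ also meets $T$. The link $P_0$ leads from $(S\cap D,T\cap D)$ to $(T\cap D,S\cap D)$, and $Q_0$ leads back. Exactly one of these splits is chosen, which contradicts (L2).

*Every rule true in $\widehat A$ is entailed by $\mathcal O_A$.* View the body of such a rule as an instance $Y$ and let $X=\mathcal O_A(Y)$. We have to show that every head atom $\alpha$ belongs to $X$. If $X$ is inconsistent, this follows from Rule 7. Otherwise, suppose that $\alpha\notin X$. It suffices to find a homomorphism $h$ from $X$ to $\widehat A$ with $h(\alpha)\notin\widehat A$.

Put $h(z)=(D_z,c_z,F_z,M_z)$, with the states from Lemma 3 and the following sets:

- If $\alpha=L_P(x,y)$, then $F_z=\{Q\mid L_Q(x,z)\in X\}$. Otherwise $F_z=\emptyset$.
- If $\alpha=R(x_1,\dots,x_k)$ with $R\in\mathcal S$, then $M_z=\{(R,i)\mid x_i=z\}$. Otherwise $M_z=\emptyset$.

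By Rules 2 and 3, $h(z)$ is a value of $\widehat A$. Clearly $h$ preserves $U$-facts. It preserves $L$-facts by Lemma 3 and Rule 2. Now let $R'(z_1,\dots,z_k)\in X$ with $R'\in\mathcal S$. The required $L$-facts are in $X$ by Rule 4 and are thus preserved. As the fact differs from $\alpha$, there is an $i$ with $(R',i)\notin M_{z_i}$. So $h$ is a homomorphism.

If $\alpha=U_S(x)$, then $D_x\not\subseteq S$. If $\alpha=L_P(x,y)$, then $\Delta_\Omega\in F_x$ and $\Delta_\Omega P=P\notin F_y$. If $\alpha=R(x_1,\dots,x_k)$, then $(R,i)\in M_{x_i}$ for all $i$. In each case $h(\alpha)\notin\widehat A$. ∎

## C Proofs for Section 4

**Proof of Lemma 4.** Let $\theta$ be the equivalence relation in question and let $\Sigma$ be the set of all products of the stated form. This is a finite semigroup of subdirect relations contained in $\theta$.

We first show that every pair in $\theta$ belongs to some member of $\Sigma$. Consider the directed graph on $D_x\times\{0,1\}$ with the edges
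$$(a,0)\to(b,1)\ \text{ for }(a,b)\in P\cup P^-,\qquad (a,1)\to(b,0)\ \text{ for }(a,b)\in Q\cup Q^-.$$
Let $K=(S\times\{0\})\cup(T\times\{1\})$ be a strongly connected component without outgoing edges. Both $S$ and $T$ are non-empty, $SP\cup SP^-\subseteq T$, and $TQ\cup TQ^-\subseteq S$. By Rule 6, $S$ meets $T$.

The map $(a,i)\mapsto(a,1-i)$ reverses all edges. It therefore maps $K$ to a strongly connected component, which meets $K$ and so equals $K$. Thus $S=T$, and $S$ is a $\theta$-class. For every $\theta$-class $S$, the set $S\times\{0,1\}$ contains such a component $K$ and is hence strongly connected. A non-empty walk from $(a,0)$ to $(b,0)$ gives a member of $\Sigma$ that contains $(a,b)$.

Now let $W$ be an idempotent in the minimal ideal of $\Sigma$. As in every finite semigroup, $G=W\Sigma W$ is a group with identity $W$. Fix a $\theta$-class $S$. The group $G$ acts by inclusion-preserving bijections on the non-empty sets $M\subseteq S$ with $MW=M$, among which is $S$. Let $M$ be a minimal such set. All sets $Mg$ with $g\in G$ are then minimal too.

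Distinct minimal sets $M',M''$ are disjoint, since otherwise $(M'\cap M'')W$ would be a smaller one. By the first part,
$$\bigcup_{g\in G}Mg=\Big(\bigcup_{V\in\Sigma}MV\Big)W=SW=S.$$
So the sets $Mg$ partition $S$, and every $g\in G$ permutes the blocks. Each $g$ is an arrow from $x$ to $x$, so by Rule 5 it fixes every block. Hence $M=S$.

For every $a\in S$, the non-empty set $\{a\}W\subseteq S$ is fixed by $W$ and therefore equals $S$. Thus $W=\theta$. ∎

**Proof of Lemma 5.** Let $C\subseteq A$ be a core with a homomorphism $\gamma$ from $A$ to $C$, and let $\mathbf C$ be as in Theorem 1.

*The network.* We use a multigraph whose nodes are the values and the $\mathcal S$-facts of $X$. A fact $f=R(x_1,\dots,x_k)$ has, for each position $i$, an edge to $x_i$. Put
$$D_f=R^A\cap(D_{x_1}\times\dots\times D_{x_k}).$$
By Rules 3 and 4, the projection to position $i$ maps $D_f$ onto $D_{x_i}$. We call it the projection of that edge.

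Walks may traverse edges in both directions, and $p^-$ is the reverse of the walk $p$. Composing the projections and their converses along $p$ gives a relation $[p]$. If $p$ is a closed walk at a value $x$, then $[p]$ is an arrow from $x$ to $x$, by Rules 2 and 4.

For each node $v$, let $E_v$ be the subalgebra of $\mathbf C$, or of $\mathbf C^k$, generated by $\gamma(D_v)$. The projections of the edges are surjective homomorphisms between these algebras, and $E_f\subseteq R^C$.

A *reduction* is a family of subalgebras $F_v$, stable in $E_v$, such that the projection of every edge from $f$ to $x$ maps $F_f$ onto $F_x$. The family $(E_v)$ is a reduction. Fix a reduction $(F_v)$ that is minimal under inclusion. If all $F_v$ are singletons, they define a homomorphism from $X|_{\mathcal S}$ to $C$, and we are done. We assume that they are not and derive a contradiction.

For a walk $p$ from $v$ to $v'$ and a set $B\subseteq F_v$, let $B+p\subseteq F_{v'}$ be obtained by taking images and preimages along $p$ *within the reduction*. If $B$ is stable in $F_v$, then $B+p$ is stable in $F_{v'}$, by (S3). Also $F_v+p=F_{v'}$. Finally, $B+p$ meets $B'$ if and only if $B$ meets $B'+p^-$.

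**Claim 1.** *Let $u$ be a closed walk at a value $x$ such that $[u]$ is reflexive on $D_x$. Then $B+u$ meets $B$ for every $B$ that is stable in $F_x$.*

Let $u$ visit $v_0,\dots,v_n$. Let $Z$ be the subalgebra of $E_{v_0}\times\dots\times E_{v_n}$ that consists of the tuples respecting the projections along $u$. It projects onto each factor. By (S2)–(S4), the following sets are stable in $Z$:

- the tuples in $F_{v_0}\times\dots\times F_{v_n}$,
- the tuples whose first entry is in $B$,
- the tuples whose last entry is in $B$.

The first set meets each of the others, because $(F_v)$ is a reduction. The pairs of first and last entries of tuples in $Z$ form a subalgebra of $E_x^2$. It contains $(\gamma(a),\gamma(a))$ for all $a\in D_x$, and thus $(b,b)$ for all $b\in E_x$. So the second set meets the third. By (S4), the three sets have a common element. This proves Claim 1.

Consider the directed graph on all pairs $(v,B)$ such that $B\subsetneq F_v$ is stable in $F_v$. It has an edge from $(v,B)$ to $(v',B+p)$ for every walk $p$ from $v$ to $v'$ with $B+p\ne F_{v'}$. By (S1), the graph is non-empty. Let $\mathcal K$ be a strongly connected component without outgoing edges, and let $\mathcal K_v=\{B\mid(v,B)\in\mathcal K\}$.

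**Claim 2.** *For every node $v$, any two members of $\mathcal K_v$ intersect.*

Suppose that $B_1,B_2\in\mathcal K_v$ are disjoint. Then every member $B$ of any $\mathcal K_{v'}$ is disjoint from some member of $\mathcal K_{v'}$, which we call a *partner* of $B$. Indeed, choose $p$ with $B+p=B_1$ and take $B_2+p^-$.

A walk that takes $B_1$ to $B_2$ passes through a value $x$, and all sets along it are proper subsets. So $\mathcal K_x\neq\emptyset$. For the rest of the proof of the claim, all walks are closed walks at $x$.

Each walk $p$ acts on $\mathcal K_x$ as the partial map $B\mapsto B+p$, undefined if $B+p=F_x$. Concatenation of walks corresponds to composition of these maps. The *rank* of $p$ is the size of the image of its map. We note three facts.

- The rank of a concatenation is at most the rank of each factor.
- If $p$ and $p'$ have positive rank, then so does $prp'$ for some $r$, by strong connectivity.
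- If $p$ has positive rank, then so does $p^-$. Indeed, if $B'$ is a partner of $B+p$, then $B'+p^-$ is disjoint from $B$.

Let $m$ be the least positive rank and let $z_0$ have rank $m$. Choose a walk $z=z_0r_0z_0^-$ of positive rank. Then both $z$ and $z^-=z_0r_0^-z_0^-$ have rank $m$. Choose $r_1$ such that $zr_1$ fixes some member of $\mathcal K_x$. Let $e$ be a positive power of $zr_1$ such that both $e$ and $e^-$ act idempotently. Both have rank $m$. Let $\mathcal I$ and $\mathcal J$ be their images. Then $e$ is the identity on $\mathcal I$ and $e^-$ is the identity on $\mathcal J$.

Take $B\in\mathcal I$ and a partner $B''$ of $B$. Since $B+e=B$, the set $B'=B''+e^-$ is disjoint from $B$, and it belongs to $\mathcal J$. Choose $r$ and $s$ with $B+r=B'$ and $B'+s=B$, and put
$$p=e\,r\,e^-,\qquad q=e^-s\,e.$$
Then $B+p=B'$ and $B'+q=B$. Thus $p$, $q$, $p^-=er^-e^-$, and $q^-=e^-s^-e$ all have positive rank, and hence rank $m$. It follows that both $p$ and $p^-$ map $\mathcal I$ bijectively onto $\mathcal J$, and that both $q$ and $q^-$ map $\mathcal J$ bijectively onto $\mathcal I$.

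Apply Lemma 4 to $[p]$ and $[q]$. We obtain a walk $w=p_1q_1\cdots p_nq_n$, with $p_i\in\{p,p^-\}$ and $q_i\in\{q,q^-\}$, such that $[w]$ is an equivalence relation containing $[p]$. The walk $w$ permutes $\mathcal I$, so $B+w^t=B$ for some $t\ge1$.

Let $u=w^tp$. Then $[u]=[w][p]$ is reflexive, since every element of $D_x$ is $[w]$-equivalent to its $[p]$-predecessors. But $B+u=B'$ is disjoint from $B$. This contradicts Claim 1 and proves Claim 2.

*A smaller reduction.* Let $N_v$ be the set of all $a\in F_v$ such that $\{a\}$ is stable in $F_v$ and $a$ belongs to every member of $\mathcal K_v$. By Claim 2, (S4), (S1), and (S2), it is non-empty. Let $\varphi\colon F_f\to F_x$ be the projection of an edge. We show that $\varphi(N_f)=N_x$.

The inclusion $\subseteq$ holds by (S3) and because $\varphi^{-1}(B)\in\mathcal K_f$ for all $B\in\mathcal K_x$. Conversely, let $b\in N_x$. For each $B\in\mathcal K_f$, the set $\varphi(B)$ is either $F_x$ or a member of $\mathcal K_x$, so it contains $b$. Thus the stable set $\varphi^{-1}(b)$ and the members of $\mathcal K_f$ intersect pairwise. Their intersection is stable by (S4), so it contains a stable singleton $\{a\}$. Then $a\in N_f$ and $\varphi(a)=b$.

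Let $F'_v$ be the least stable subalgebra of $F_v$ that contains $N_v$. It exists by (S4). The set $\varphi(F'_f)$ is stable and contains $N_x$, and $\varphi^{-1}(F'_x)$ is stable and contains $N_f$. Hence $\varphi(F'_f)=F'_x$, and $(F'_v)$ is a reduction. Since $F'_v\subseteq B\subsetneq F_v$ for $(v,B)\in\mathcal K$, this contradicts the minimality of $(F_v)$. ∎

**Proof of Theorem 3.** The instance $\widehat A$ is a finite consistent model of $\mathcal O_A$. So Point 1 implies Point 2 by Lemma 5. Point 2 implies Point 3 by Theorem 2, with $B=\widehat A$. Point 3 implies Point 1 by Lemma 1. ∎

Corollary 1 follows because, by Rule 7, a model of $\mathcal O_A$ has a total value if and only if it contains a $U_\emptyset$-fact.

## D Proofs for Section 5

**Proof of Theorem 4.** All singletons are relations of $A$. Hence $A$ and its expansions are cores, and their polymorphisms are idempotent.

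Suppose that arc consistency leaves non-empty domains on some input. These are closed under $\cdot$, so a domain without $0$ is contained in $\{1,a\}$ or in $\{1,b\}$. From each domain select $0$ if possible, otherwise $1$ if possible, and otherwise its only element. This satisfies every constraint, as the selected tuple is the product of all remaining tuples of the constraint. Thus arc consistency solves $\mathrm{CSP}(A)$.

Now suppose that an expansion $B$ of $A$ has a finite basis $\mathcal O$. Let $k$ be the maximal arity of its symbols and $\ell$ the maximal number of variables in a rule of $\mathcal O$.

*All relations of $B$ are closed under $\cdot$.* By Lemma 1, $\mathrm{CSP}(B)$ has bounded width. Every such core has a weak near-unanimity polymorphism (Larose and Zádori 2007; Maróti and McKenzie 2008). This is an idempotent polymorphism $w$ of arity at least two for which $w(y,\dots,y,x,y,\dots,y)$ does not depend on the position of $x$.

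The operation $w$ preserves the graph of conjunction on $\{0,1\}$. On $\{0,1\}$, it is therefore the conjunction of a non-empty set of its arguments, and by symmetry of all of them. Put $f(x,y)=w(x,y,\dots,y)$. For all $u,v$, the set $\{(u,1,0),(v,0,1),(u\cdot v,0,0)\}$ is a relation of $A$. Applying $f$ to the first two triples gives $f(u,v)=u\cdot v$. So $\cdot$ is a polymorphism of $B$.

*A rule that is true in $B$.* A *literal* is a map $\lambda\colon\{0,1\}\to\{0,1,a,b\}$ with $\lambda(0)\cdot\lambda(1)=\lambda(0)$. Constant maps are literals, and the graph of each literal is a relation of $A$. An *$n$-clause* is an expression
$$R\big(\lambda_1(x_{j_1}),\dots,\lambda_r(x_{j_r})\big),$$
with literals $\lambda_i$ and variables among $x_1,\dots,x_n$, that is false in $B$ for $\bar x=\bar 1$ and true for all other $\bar x\in\{0,1\}^n$. There is a 1-clause. An $n$-clause mentions all its variables, so $n\le k$. Fix an $n$-clause as displayed, with $n$ maximal.

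Let $G=(\ell+1)n$ and $N=(k+1)G+1$. The following is a relation of $A$:
$$\mathsf{Step}=\{(x,z,z')\mid x\in\{0,1\},\text{ and }z'\in\{1,a\}\text{ if }x=1\text{ and }z\ne0\}.$$
Let $\rho$ be the rule with head $R(y_1,\dots,y_r)$ whose body says, using relations of $A$, that

- $y_i=\lambda_i(x_{j_i})$ for $1\le i\le r$,
- $z_0=1$ and $z_N=0$, and
- $\mathsf{Step}(x_j,z_{i-1},z_i)$ for $1\le i\le N$, where $j\equiv i\pmod n$.

We call the last atom *step $i$* and $x_j$ its *guard*. No match of the body has $\bar x=\bar 1$, so $B\models\rho$. We construct a model of $\mathcal O$ that violates $\rho$, which is the desired contradiction.

*Legal assignments.* An *assignment* gives values to the variables of $\rho$ such that $\bar x\in\{0,1\}^n$ and all body atoms other than the steps hold. Let $V\subseteq\{0,\dots,N\}$ contain $0$ and $N$. A *gap* of $V$ is an interval between consecutive members of $V$. An assignment is *$(V,g)$-legal* if it satisfies all steps in gaps of length at most $g$. For an atom $\alpha$ over the variables of $\rho$, let $V_\alpha$ consist of $0$, $N$, and all $i$ such that $z_i$ occurs in $\alpha$.

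**Claim.** *If $\alpha$ is true in $B$ under all $(V_\alpha,G)$-legal assignments, then it is true under all $(V_\alpha,n)$-legal assignments.*

In this proof, *legal* means $(V_\alpha,n)$-legal. First take a legal assignment with $\bar x\ne\bar 1$. Every gap longer than $n$ contains a step whose guard is $0$. Reassign the interior of the gap, using $1$ before this step and $0$ after it. Now all steps hold, and the variables of $\alpha$ are unchanged. So $\alpha$ is true.

Call $\bar z$ *bad* if $(\bar 1,\bar z)$ is legal and falsifies $\alpha$. We make two observations.

(i) *Let $\bar z$ be bad. Let $\bar z'$ arise from it by replacing one entry $z_i$ with a value $z_i'$ such that $z_i'\cdot z_i=z_i'$. If $(\bar 1,\bar z')$ is legal, then $\bar z'$ is bad.*

Suppose not. Substitute $\lambda(x_{n+1})$ for the variable $z_i$ in $\alpha$, where $\lambda(0)=z_i'$ and $\lambda(1)=z_i$. Substitute constant literals for the other $z$-variables, and their defining literals for the $y$-variables. Both $\bar z$ and $\bar z'$ are legal together with every $\bar x$. By the previous paragraph, the result is an $(n+1)$-clause. This contradicts the maximality of $n$.

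(ii) *Let $\bar z$ be bad with $z_i=0$. If replacing $z_i$ with any of $a,b,1$ preserves legality, then replacing it with $1$ preserves badness.*

Indeed, $a\cdot b=0$ and the relation of $\alpha$ is closed under $\cdot$. So one of the replacements by $a$ and by $b$ is bad, and (i) applies.

Suppose that some $\bar z$ is bad. Deleting the interiors of the gaps longer than $n$ splits $\{0,\dots,N\}$ into intervals. On each interval, $\bar z$ consists of zeros followed by non-zero values, where either part may be empty. By (i), we may replace all non-zero values with $1$.

Since $V_\alpha$ has at most $k+1$ gaps, some gap is longer than $G$. In each interval to its right, turn the ones into zeros from left to right, using (i). In each interval to its left, turn the zeros into ones from right to left, using (ii). All these changes preserve legality.

The deleted positions do not matter to $\alpha$. We can fill them so that $\bar z$ consists of ones followed by zeros, with the change inside the long gap. This is a $(V_\alpha,G)$-legal assignment that falsifies $\alpha$, which proves the claim.

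*The countermodel.* Let $X$ be the set of all atoms $\alpha$ over the variables of $\rho$ that are true under all $(V_\alpha,G)$-legal assignments, viewed as an instance. It contains the body of $\rho$. It does not contain the head, since every assignment is $(\{0,N\},G)$-legal. It remains to show that $X\models\mathcal O$.

Take a match in $X$ of the body of a rule of $\mathcal O$. Let $\alpha$ be the image of a head atom and let $\sigma$ be a $(V_\alpha,G)$-legal assignment. Let $V$ consist of $0$, $N$, and the at most $\ell$ indices of the $z$-variables in the match. Every gap of $V_\alpha$ longer than $G$ contains a gap of $V$ longer than $n$. Reassign the interior of the former gap, using $1$ up to and including the left end of the latter gap, and $0$ afterwards.

The resulting assignment $\sigma'$ agrees with $\sigma$ on $\alpha$ and is $(V,n)$-legal. It is thus $(V_\beta,n)$-legal for every matched body atom $\beta$. By the claim, all these atoms are true under $\sigma'$. Since $B\models\mathcal O$, so is $\alpha$. Hence $\alpha\in X$. ∎

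**Proof of Theorem 5.** Let $A$ have the values $\{0,1\}^3$, a unary symbol for every singleton, and two binary symbols $E$ and $F$. Two values are $E$-related if they agree in coordinates 1 and 3, and $F$-related if they agree in coordinates 2 and 3. An input fails to map to $A$ if and only if two unary facts that disagree in some coordinate are connected by an undirected path that preserves this coordinate. This is a Datalog query.

Suppose that a homomorphically equivalent instance $B$ over the same schema has a finite basis $\mathcal O$, with at most $\ell$ variables per rule. Since $A$ is a core, it is isomorphic to a retract of $B$, and so $A\models\mathcal O$.

Let $X$ be a path $v_0,\dots,v_{\ell+2}$ whose edges are alternately $E$ and $F$, with both relations made reflexive and symmetric. Mark $v_0$ with the symbol for $000$ and $v_{\ell+2}$ with that for $111$. Then $X\not\to A$, because of coordinate 3.

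Let $X'$ arise from $X$ by deleting an inner value $v_i$. A homomorphism from $X'$ to $A$ can be chosen by starting at the two marked ends and deciding freely, at each edge, whether to flip the coordinate that this edge does not preserve. It follows that every fact missing from $X'$ is falsified by some homomorphism to $A$:

- The two parts of $X'$ differ in coordinate 3.
- A missing $E$-fact within one part is falsified by flipping at a single $F$-edge between its values, and symmetrically for $F$.
- Every unmarked value has at least two possible images, and a marked value is mapped to its mark.

Since $A\models\mathcal O$, we get $X'\models\mathcal O$.

Every match of a rule body in $X$ avoids some inner value, so $X\models\mathcal O$. Neither $X$ nor $B$ has a total value. Lemma 1 gives $X\to B\to A$, a contradiction. ∎
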